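# A HYBRID METHOD THAT SOLVES THE CANONICAL LINEAR PROGRAM EXACTLY IN Õ(n log(1/δ)) PIVOTS, FOR EVERY REAL OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Karmarkar's canonical linear program in $n$ variables, given a lower bound $\delta$ on the positive coordinates of its vertices. For every real objective, our method finds an exact optimal vertex in $\tilde O(n\log(2/\delta))$ iterations. Each iteration is a move along a stored direction or a pivot, that is, a rank-one update of a matrix inverse. The total number of real arithmetic operations, square roots included, is $\tilde O(n^{2.529}\log(2/\delta))$ deterministically and $\tilde O(n^{2.407}\log(2/\delta))$ with randomization. For a general linear program, suppose that $A$ is integral with subdeterminants at most $2^L$, and that one of $b,c$ is integral with entries at most $2^L$, where $L\ge\log_2 n$. The other vector may be any real vector. If an optimum exists, we find exact primal and dual solutions with high probability in $\tilde O(n^{2.407}L)$ operations. Tardos' scheme with the fastest interior point method gives $n^{\omega+1+o(1)}L$, where $\omega$ is the matrix multiplication exponent.

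**Key words:** Linear Programming, Karmarkar's Method, Method of Centers, Finite Termination, Dynamic Matrix Inverse

## Introduction

We study the linear programming problem

$$\text{(LP)}\quad \min_x c^Tx,\ \text{ subject to } Ax=b,\ x\ge0,$$

where $A$ is an $(m,n)$ matrix, and its canonical form in the sense of Karmarkar [12],

$$\text{(P)}\quad \min_x c^Tx,\ \text{ subject to } Ax=0,\ e^Tx=1,\ x\ge0,$$

where $e$ is the vector of ones and $e/n$ is feasible.

Tone [22] combined Karmarkar's method with simplex bases to make the iterations cheaper. For optimum value zero, his Theorem 1.2 gives $c^Tx^k\le\exp(-k\delta_0/n)c^Tx^0$ with a constant $\delta_0>0$. An iteration may cost $O(n^3)$ operations, so the bound is $O(n^4)$ per digit of accuracy. He remarked that the optimal basis might appear well before convergence, but gave no bound for this.

The cost per digit has since fallen to $n^{\omega+o(1)}$, through the work of Cohen, Lee and Song [6] and of Jiang, Kyng and Zöcklein [11]. However, the number of digits needed to single out an optimal vertex depends on $c$. It is unbounded even over a fixed polytope. The main known bounds that do not depend on $c$ are as follows.

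* Tardos [21] solves a problem with rounded costs, fixes at least one variable at zero, and starts again. With [11] as the subroutine, this takes $n^{\omega+1+o(1)}L$ operations, where $L$ depends only on $A$ and $b$.
* Dadush, Natura and Végh [8] solve $Ax=b$, $x\ge0$ for real $b$ in $mn^{\omega+o(1)}\log(n\bar\chi_A)$ operations, where $\bar\chi_A$ is a condition number. They need a further factor $n$ to optimize with $b$ and $c$ both real. Layered least squares methods [23, 7] also allow both vectors to be real, and the method of [7] takes $\tilde O(n^{2.5}\log(n\bar\chi_A))$ iterations.
* The strongly polynomial algorithm of OpenAI, as improved by Li, Tang and Fang [16], needs no condition number and takes $O(n^{50})$ operations.

Our object is to remove the dependence on $c$ without paying for $n$ separate solves. In Part 1 we prove that (P) is solved exactly by one run of $\tilde O(n\log(2/\delta))$ iterations, where $\delta$ bounds the positive vertex coordinates from below (Theorem 1.1). No projection is recomputed from scratch, and the optimum value need not be known. Until the first variable is fixed, the iterates also converge at Tone's rate, up to a polylogarithmic factor (Corollary 1.1). A randomized implementation takes $\tilde O(n^{2.407}\log(2/\delta))$ operations in all (Theorem 1.2).

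In Part 2 we deduce the bound $\tilde O(n^{2.407}L)$ for (LP) when $A$ and one of $b,c$ are integral and the other is an arbitrary real vector. As a function of $n$, this improves the best bound we know, $n^{\omega+1+o(1)}L$, by nearly a factor $n$. These results count arithmetic operations, not bit operations. They do not cover arbitrary real $b$ and $c$ together, and when both vectors have $O(L)$-bit entries the bound of [11] remains better.

Several ingredients are borrowed.

* The method of centers is due to Huard [10], lazy rank-one updating to Karmarkar [12], and the fixing of variables to Tardos [21].
* Bounds on positive vertex coordinates were used by Kitahara and Mizuno [13], whose simplex bound is polynomial in $1/\delta$, and by Chubanov [5].
* Nesterov and Nemirovski [18] estimated the length of the central path through the growth of the barrier.
* The implementation uses dynamic inverses [20, 4], the packing of formulas into one matrix [2], dyadic refreshing [15], and sketches that detect large changes [3].

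The main new step is Proposition 3 and its consequences. They charge every pivot to the growth of a single barrier function, which is never reset when a variable is fixed.

# Part 1. The Canonical Form and its Exact Solution

## 1.1 Problem

Let $F$ be the feasible region of (P). We assume:

(Condition 1) $e/n\in F$.

(Condition 2) $A$ has rank $m$.

(Condition 3) A number $\delta\in(0,1]$ is given such that every positive coordinate of every vertex of $F$ is at least $\delta$.

All data are real. One operation is an addition, subtraction, multiplication, division, comparison or square root. One square root per iteration suffices.

We minimize lexicographically the *list of objectives* $c,e_1,\dots,e_n$, where $e_j$ is the $j$th unit vector. The lexicographic minimizer $x^*$ is a vertex of $F$ and is optimal for (P). Everything below also holds if $c$ is replaced by a constant number of objectives.

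We use the following notation.

* $\bar A:=\begin{bmatrix}A\\ e^T\end{bmatrix}$ and $\bar b:=(0,\dots,0,1)^T$. By Conditions 1 and 2, $\bar A$ has rank $m+1$.
* $\Lambda:=\lceil\log_2(5/\delta)\rceil$ and $\tau:=\delta/(4n)$.
* $\varepsilon:=10^{-4}\ell^{-5}$, $\eta:=4\ell\varepsilon$ and $\sigma:=44\ell^2/\varepsilon^2$, where $\ell\ge4$ is the least integer with $2^\ell\ge\sigma n\Lambda+2$.
* $\|\cdot\|$ is the Euclidean norm, and $\tilde O$ hides powers of $\log(n\Lambda)$.

Thus $\ell=O(\log(n\Lambda))$, $\sigma=O(\ell^{12})$, and

$$\eta\le1/20,\qquad \eta^2\le\varepsilon,\qquad \ell^2\eta^3/\varepsilon^2=0.0064.\tag{1.1.1}$$

## 1.2 The Anchored Form

Each variable has an *anchor* $a_i>0$ and a *deviation* $z_i=x_i/a_i-1$. We replace the barrier $-\sum\ln x_i$ by its second order Taylor polynomial at $a$:

$$Q(x)=\sum_iq_{a_i}(x_i),\qquad q_{a_i}(x_i)=-\ln a_i-z_i+z_i^2/2 .$$

If $|z_i|\le\eta$, then

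$$q_{a_i}'(x_i)=-\frac{1-z_i^2}{x_i},\qquad |q_{a_i}(x_i)+\ln x_i|\le\frac{\eta^3}{3(1-\eta)}\le0.36\,\eta^3.\tag{1.2.1}$$

A set $Z$ of variables is *frozen* at their anchors. We work in the affine space

$$\Omega=\{v\mid \bar Av=\bar b,\ v_Z=a_Z\}.$$

The columns of $\bar A$ outside $Z$ will always have rank $m+1$.

Put $(w_i,g_i)=(a_i^2,2a_i)$ for $i\notin Z$, put $(w_i,g_i)=(0,a_i)$ for $i\in Z$, and let $W=\mathrm{diag}(w)$. For an objective $f$, the minimizer $x(\lambda)$ of $\lambda f^Tx+Q(x)$ on $\Omega$ is determined by

$$x+Ws=g,\qquad s+\bar A^Ty=\lambda f,\qquad \bar Ax=\bar b.\tag{1.2.2}$$

The matrix $K$ of this system is nonsingular, because $\bar AW\bar A^T$ is. Solving the system gives

$$x(\lambda)=x(0)-\lambda\Pi f,\qquad \Pi=W-W\bar A^T(\bar AW\bar A^T)^{-1}\bar AW.\tag{1.2.3}$$

The matrix $-\Pi$ is a block of $K^{-1}$. Also $\Pi=W^{1/2}PW^{1/2}$, where $P$ is the orthogonal projection onto the kernel of $\bar AW^{1/2}$. Hence $f$ is constant on $\Omega$ exactly when $f^T\Pi f=0$, and

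$$\sum_i\big((\Pi f)_i/a_i\big)^2=f^T\Pi f.\tag{1.2.4}$$

## 1.3 Method for Solving the Canonical Problem

**Algorithm B**

Step 0. Set $x=a=e/n$, $Z=\emptyset$ and $\lambda=0$. Let $f$ be the first objective in the list.

Step 1. Discard objectives that are constant on $\Omega$. Stop if none is left.

Step 2. Estimate the deviations, and go to Step 3 or Step 4.

Step 3. (Move) Decrease $f^Tx$. Return to Step 1.

Step 4. (Pivot) Reset one anchor. Return to Step 1.

**[Details of Algorithm B]**

Step 1: While $f^T\Pi f=0$, replace $f$ by the next objective and set $\lambda=0$. If the list is exhausted, output the solution of $\bar Av=\bar b$, $v_Z=0$.

Step 2: Take any $\tilde z$ with $\|\tilde z-z\|_\infty\le\varepsilon/4$, for instance $z$ itself. Let $i$ maximize $|\tilde z_i|$. Go to Step 3 if $|\tilde z_i|\le\varepsilon$, and to Step 4 otherwise.

Step 3: Increase $\lambda$ by $\varepsilon/\sqrt{f^T\Pi f}$ and set $x=x(\lambda)$.

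Step 4: Set $a_i=x_i$ and $\gamma=f^Tx$.

(a) If $x_i<\tau$ and $\Pi_{ii}>0$, add $i$ to $Z$ and keep $x$ and $\lambda$.

(b) Otherwise, replace $x$ by the minimizer of the new $Q$ on $\{v\in\Omega\mid f^Tv\le\gamma\}$. With the new anchors, this is $x(\lambda)$ for
$$\lambda=\max\{0,\ (f^Tx(0)-\gamma)/f^T\Pi f\}.$$

A variable is frozen at its current positive value, so freezing does not disturb the iterate. The frozen variables are set to zero only in the output.

## 1.4 Several Propositions on the Iterates

An *iteration* is a move or a pivot. The index $t$ refers to the state after $t$ iterations and the following Step 1. Define

$$C_t=\{v\in\Omega_t\mid f_t^Tv\le f_t^Tx^t\},\qquad \Phi_t=Q_t(x^t),\qquad E_t=\Phi_t+\eta^3t .$$

If the list is exhausted at time $t$, put $C_t=\Omega_t$.

Call a time $t$ reached by the algorithm *regular* if $t<2^\ell$ and $\|z^u\|_\infty\le\eta$ for all $u\le t$. At such a time, $x^t$ is a positive point of $F$. In this section all times are assumed regular, except that $t+1$ need not be regular in Proposition 2.

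**Proposition 1.** The columns outside $Z$ have rank $m+1$. The sets $C_t$ decrease with $t$, and $x^t$ minimizes $Q_t$ on $C_t$. Consequently, for $v\in C_t$,

$$\nabla Q_t(x^t)^T(v-x^t)\ge0\quad\text{and}\quad\sum_j\big(1-(z_j^t)^2\big)\frac{v_j}{x_j^t}\le n.\tag{1.4.1}$$

*Proof.* If $\Pi_{ii}>0$, some direction in $\Omega$ has a nonzero $i$th coordinate. Column $i$ is then a combination of the other unfrozen columns, so freezing preserves the rank.

We check that $x=x(\lambda)$ with $\lambda\ge0$ throughout, which implies that $x^t$ minimizes $Q_t$ on $C_t$.

* At the start, $\nabla Q(x)=-ne$ is orthogonal to the directions of $\Omega$.
* Steps 3 and 4(b) preserve the property by definition.
* In Step 4(a), the new space is a subset of the old one and contains $x$. On it, $Q$ changes only by a constant.
* When $f$ is discarded, it is constant on $\Omega$, so $x=x(0)$.

The space $\Omega$ only shrinks, $f^Tx$ never increases while $f$ is in use, and the inequality for a discarded objective is redundant. Hence the sets $C_t$ decrease. Finally, (1.4.1) is the optimality condition combined with (1.2.1). □

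**Proposition 2.** Consider the iteration from $t$ to $t+1$.

(a) For a move, $\|z^{t+1}-z^t\|=\varepsilon$, $\ \|z^{t+1}\|_\infty\le9\varepsilon/4$, and $\Phi_{t+1}\ge\Phi_t+\varepsilon^2/2$.

(b) For a pivot on $i$, we have $|z_i^t|>3\varepsilon/4$ and $|z_i^t|\ge\|z^t\|_\infty-\varepsilon/2$. Moreover, $\|z^{t+1}\|_\infty\le\|z^t\|_\infty+\varepsilon$ and $\Phi_{t+1}\le\Phi_t+\eta^3$.

*Proof.* (a) The first claim is (1.2.4). The second follows because $\|z^t\|_\infty\le5\varepsilon/4$ before a move. Since $x^{t+1}\in C_t$, the third follows from (1.4.1) and
$$\Phi_{t+1}-\Phi_t=\nabla Q_t(x^t)^T(x^{t+1}-x^t)+\varepsilon^2/2.$$

(b) The first two claims follow from Step 2. By (1.2.1),
$$\Phi_{t+1}\le Q_{t+1}(x^t)\le\Phi_t+\eta^3.$$

Put $h_j=(x_j^{t+1}-x_j^t)/a_j^{t+1}$, so that $z^{t+1}=z^t-z_i^te_i+h$. In Step 4(a), $h=0$. In Step 4(b), the points $x^t$ and $x^{t+1}$ minimize $Q_t$ and $Q_{t+1}$ on the same set $C_t$. Adding their optimality conditions gives

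$$\begin{aligned}\|h\|^2&=\big(\nabla Q_{t+1}(x^{t+1})-\nabla Q_{t+1}(x^t)\big)^T(x^{t+1}-x^t)\\&\le\big(\nabla Q_t(x^t)-\nabla Q_{t+1}(x^t)\big)^T(x^{t+1}-x^t)=(z_i^t)^2h_i.\end{aligned}$$

Hence $\|h\|\le\eta^2\le\varepsilon$. □

We measure the change of coordinate $i$ between two times by

$$d_i(t,u)=\min\{1,\ |\ln(x_i^u/x_i^t)|\}.$$

This satisfies the triangle inequality.

**Proposition 3.** For $t\le u$,

$$\sum_id_i(t,u)^2\le4(E_u-E_t).\tag{1.4.2}$$

In particular, $E_t$ is nondecreasing.

*Proof.* Since $x^u\in C_t$, (1.4.1) gives $\Phi_u-\Phi_t\ge\sum_iD_i$, where

$$D_i=q_{a_i^u}(x_i^u)-q_{a_i^t}(x_i^t)-q_{a_i^t}'(x_i^t)(x_i^u-x_i^t).$$

Fix $i$ and write $\rho=\ln(x_i^u/x_i^t)$. If there is no pivot on $i$ between $t$ and $u$, then

$$D_i=(z_i^u-z_i^t)^2/2\ge(1-\eta)^2\rho^2/2\ge d_i(t,u)^2/4.$$

Otherwise, (1.2.1) gives $D_i\ge\psi(\rho)-0.72\eta^3$, where

$$\psi(\rho)=\big(1-(z_i^t)^2\big)(\exp\rho-1)-\rho.$$

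We bound $\psi$ in three ranges.

* For $\rho\le0$, we have $\psi(\rho)\ge\exp\rho-1-\rho\ge\min\{1,\rho^2\}/3$.
* For $0\le\rho\le1$, we have $\psi(\rho)\ge\rho^2/2-2\eta^2\rho\ge\rho^2/4-4\eta^4$.
* For $\rho\ge1$, the function $\psi$ is increasing, so $\psi(\rho)\ge1/4-4\eta^4$.

As $4\eta\le0.2$, we get $D_i\ge d_i(t,u)^2/4-\eta^3$. At most $u-t$ coordinates are pivoted on between $t$ and $u$. Summing over $i$ proves (1.4.2). □

A *dyadic interval* is an interval $[k2^j,(k+1)2^j]$ with $k\ge0$ and $0\le j<\ell$. Every interval with integer endpoints in $[0,2^\ell-1]$ splits into at most $2\ell$ dyadic intervals. The next proof is the chaining argument of Rademacher and Menshov.

**Proposition 4.** Take a family of pairs $(i,[t,t'])$ with $[t,t']\subseteq[u,v]$. Suppose that intervals paired with the same $i$ have disjoint interiors, and that $d_i(t,t')\ge\varepsilon/2$ for each pair. Then the family has at most $32\ell^2\varepsilon^{-2}(E_v-E_u)$ members.

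*Proof.* Split each interval into dyadic pieces. By the triangle and Cauchy–Schwarz inequalities, $d_i(t,t')^2$ is at most $2\ell$ times the sum of $d_i^2$ over the pieces. A dyadic interval is used at most once for each $i$.

By (1.4.2), the dyadic intervals of one length inside $[u,v]$ contribute at most $4(E_v-E_u)$, summed over all $i$. There are $\ell$ lengths. So the sum of $d_i(t,t')^2$ over the family is at most $8\ell^2(E_v-E_u)$, while each term is at least $\varepsilon^2/4$. □

## 1.5 Validity of Algorithm B

A pivot removes one deviation but may enlarge others. We first show that these effects cannot build up. The argument by levels resembles the analysis of the greedy rule in the cup game of Dietz and Sleator [9].

**Lemma 1.1** Every time $t<2^\ell$ reached by the algorithm is regular.

*Proof.* Suppose that $v<2^\ell$ is the first time with $\|z^v\|_\infty>\eta-\varepsilon$. By Proposition 2, $\|z\|_\infty$ grows by at most $\varepsilon$ per iteration, so $v$ is regular.

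For $j=1,\dots,\ell+1$, let $u_j$ be the last time up to $v$ at which $\|z\|_\infty\le3j\varepsilon$. Put $N_j=v-u_j$. Since $3(\ell+1)\varepsilon\le\eta-\varepsilon$, we have $N_j\ge1$. Also,

$$\|z^t\|_\infty>(3j-1)\varepsilon\qquad(u_j\le t\le v).$$

Taking $j=1$ shows that every iteration between $u_1$ and $v$ is a pivot. By Proposition 2(b),

$$E_v-E_{u_j}\le2\eta^3N_j.$$

Fix $j\le\ell$, and consider the pivot at a time $t\in[u_{j+1},v)$, say on $i$. By Proposition 2(b), $|z_i^t|>(3j+1)\varepsilon$. Let $t_0$ be the time of the last pivot on $i$ in $[u_j,t)$, or $u_j$ if there is none.

In the first case, $x_i^{t_0}=a_i^t$. In the second, the anchor has not changed and $|z_i^{t_0}|\le3j\varepsilon$. In both cases $|x_i^t-x_i^{t_0}|>\varepsilon a_i^t$, and so
$$d_i(t_0,t)\ge\varepsilon/(1+\eta)\ge\varepsilon/2.$$

Apply Proposition 4 to these $N_{j+1}$ pairs $(i,[t_0,t])$ in $[u_j,v]$. With (1.1.1) we obtain

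$$N_{j+1}\le64\ell^2\varepsilon^{-2}\eta^3N_j\le N_j/2.$$

Thus $N_{\ell+1}\le2^{-\ell}N_1<1$, a contradiction. □

**Lemma 1.2** At every regular time, $x_Z^*=0$.

*Proof.* Assume that $x_Z^*=0$ and that $i$ is about to be frozen at $x=x^t$. Write $x$ as a convex combination of vertices of $F$. Let $\theta$ be the total weight of the vertices that do not vanish on $Z$. By Condition 3,
$$\theta\delta\le\sum_{j\in Z}x_j\le n\tau,$$
so $\theta\le1/4$.

Let $y\in F$ be the weighted average of the other vertices, and put

$$x'=x+(1-\theta)(x^*-y).$$

Then $x'\ge(1-\theta)x^*$. Since $x_Z^*=y_Z=0$, we also have $x'\in\Omega_t$.

Every discarded objective is constant on $\Omega_t$, so it takes equal values at $x^*$ and $y$. By lexicographic minimality, $f_t^Tx^*\le f_t^Ty$. Hence $x'\in C_t$. Now (1.4.1) and $x_i<\tau$ give

$$x_i^*\le\frac{n\tau}{(1-\theta)(1-\eta^2)}<\delta.$$

As $x^*$ is a vertex, $x_i^*=0$. □

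**Theorem 1.1** Under Conditions 1–3, for every real $c$, Algorithm B stops after at most $\sigma n\Lambda=\tilde O(n\Lambda)$ iterations and outputs $x^*$. The columns outside the final $Z$ form a basis of $\bar A$ with basic solution $x^*$.

*Proof.* Let $T<2^\ell$ be a time reached by the algorithm. It is regular by Lemma 1.1.

Consider a pivot on $i$ at a time $t<T$. Let $t_0$ be the time of the previous pivot on $i$, or $0$ if there is none. Then $a_i^t=x_i^{t_0}$ and $|z_i^t|>3\varepsilon/4$, so $d_i(t_0,t)\ge\varepsilon/2$.

By Proposition 4, there are at most $32\ell^2\varepsilon^{-2}(E_T-E_0)$ pivots. By Propositions 2(a) and 3, there are at most $2\varepsilon^{-2}(E_T-E_0)$ moves. Therefore, by (1.1.1),

$$T\le34\ell^2\varepsilon^{-2}(\Phi_T-\Phi_0)+0.2176\,T,$$

which gives

$$T\le\sigma(\Phi_T-\Phi_0).\tag{1.5.1}$$

Initially all anchors are at least $\tau$. When an anchor $a_i$ first falls below $\tau$, its new value is at least $(1-\eta)\tau$. At that moment, either $i$ is frozen or $x_i$ is already constant on $\Omega$. From then on $z_i=0$, and $i$ is never pivoted on again. So $x_i\ge(1-\eta)\tau$ at all times.

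Since $\Phi_0=n\ln n$, (1.2.1) yields

$$\Phi_T-\Phi_0\le n\Big(\ln\frac4{(1-\eta)\delta}+\eta^3\Big)\le n\Lambda.\tag{1.5.2}$$

Hence $T\le\sigma n\Lambda\le2^\ell-2$. The time $2^\ell-1$ is therefore never reached, and the algorithm stops within the stated bound.

At the end, all of $e_1,\dots,e_n$ are constant on $\Omega$, so $\Omega$ is a point. The columns outside $Z$ are then independent, and by Proposition 1 they form a basis. By Lemma 1.2, its basic solution is $x^*$. □

The counterpart of Tone's estimate follows from the same inequality.

**Corollary 1.1** As long as no variable has been frozen,

$$c^Tx^t-c^Tx^*\le2\exp\big(-t/(\sigma n)\big)\,(c^Tx^0-c^Tx^*).$$

*Proof.* We may assume that $c$ is not constant on $F$, so $f_t=c$. Let $r\in[0,1]$ be the ratio of the gap at $x^t$ to the gap at $x^0$. The point $(1-r)x^*+re/n$ lies in $C_t$. By (1.4.1), the inequality of arithmetic and geometric means, and (1.2.1),

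$$1\ge r(1-\eta^2)\,\frac1n\sum_i\frac1{nx_i^t}\ge r(1-\eta^2)\exp\Big(\frac{\Phi_t-\Phi_0}n-\eta^3\Big).$$

Now apply (1.5.1). □

## 1.6 Computational Complexity

Let $\omega(\alpha_1,\alpha_2,\alpha_3)$ be the exponent of multiplying an $(n^{\alpha_1},n^{\alpha_2})$ matrix by an $(n^{\alpha_2},n^{\alpha_3})$ matrix. We use $\omega<2.38$, the bound $\omega(1,1,0.529)<2.058$ from [14], and the following result.

**Lemma 1.3** (van den Brand, Nanongkai and Saranurak [4]) Let a matrix of order $N$ undergo changes of single entries and remain nonsingular. After $N^{\omega+o(1)}$ operations of preprocessing, each change, and each query for an entry of the inverse, can be served in $O(N^{1.407})$ operations. More generally, for $0\le\nu\le\mu\le1$ one can attain the exponent

$$\max\{\mu+\nu,\ \omega(1,\mu,\nu)-\nu,\ \omega(1,1,\mu)-\mu\}+o(1).\tag{1.6.1}$$

**Theorem 1.2** Under Conditions 1–3, for every real $c$, the optimal vertex $x^*$ can be computed

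(a) deterministically in $\tilde O(n^3\Lambda)$ operations, without fast matrix multiplication;

(b) deterministically in $\tilde O(n^{2.529}\Lambda)$ operations;

(c) with probability at least $1-n^{-10}$ in $\tilde O(n^{2.407}\Lambda)$ operations.

*Proof.* In each case, the initial inversion and the final linear system are within the bound.

(a), (b) Take $\tilde z=z$. Store the solution of (1.2.2) for $\lambda=0$ and its derivative in $\lambda$. A pivot changes one entry $w_i$ of $K$ and one entry $g_i$ of the right side. By the Sherman–Morrison formula, $K^{-1}$ changes by a rank-one term formed from one of its columns and one of its rows. Given that column, the stored vectors are updated in $O(n)$ operations. Passing to an objective $e_j$, or reading $\Pi_{ii}$, also needs one column of $K^{-1}$. All other work is $O(n)$ per iteration.

Storing $K^{-1}$ explicitly proves (a).

For (b) we delay the updates, as in [20]. Store $K^{-1}$ as an explicit matrix plus at most $r=\lceil n^{0.529}\rceil$ rank-one terms. A row or column then costs $O(nr)$ operations. After $r$ pivots, the terms are merged into the explicit matrix by one rectangular product, in $O(n^{2.058})$ operations. The amortized cost of an iteration is $O(n^{1.529})$.

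(c) Here we do not compute the whole vector $x$ at each iteration.

*The estimate.* Put $\beta=\varepsilon/(8\ell)$ and start with $\tilde z=0$. At time $t$, for each dyadic interval $[t',t]$, find all $i$ with $|z_i^t-z_i^{t'}|\ge\beta$, and refresh them by setting $\tilde z_i=z_i^t$.

The time since the last refresh of $i$ splits into at most $2\ell$ dyadic intervals. Across each of them, $z_i$ changed by less than $\beta$. Hence $\|\tilde z-z\|_\infty\le\varepsilon/4$. We keep the numbers $|\tilde z_i|$ in a heap and break ties by index. This defines a deterministic run of Algorithm B, of some length $T$, which we simulate.

For a dyadic interval $[t',t]$, let $v=z^t-z^{t'}$. If $i$ is not pivoted on in the interval, then $v_i^2\le2d_i(t',t)^2$. Otherwise $v_i^2\le4\eta^2$. By (1.4.2) and (1.5.2), the sum over all dyadic intervals of the run satisfies

$$\sum\|v\|^2\le\ell\big(8(E_T-E_0)+4\eta^2T\big)=\tilde O(n\Lambda).\tag{1.6.2}$$

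*The sketch.* Build a balanced binary tree on $\{1,\dots,n\}$. For each node $I$, draw $k=O(\ell)$ rows with independent random signs on $I$ and zeros elsewhere. Call this block $S_I$, and let $S$ be the stack of all blocks. For fixed $v$, the estimate $\|S_Iv\|^2/k$ lies between $\|v_I\|^2/2$ and $3\|v_I\|^2/2$, except with probability exponentially small in $k$ [1].

The deterministic run does not depend on $S$. It has at most $2^{2\ell+2}$ pairs of a node and a dyadic interval. So for suitable $k$, all these estimates are correct with probability at least $1-n^{-10}$. Assume that they are.

To find the indices with $|v_i|\ge\beta$, descend from the root and expand each node whose estimate is at least $\beta^2/2$. At a leaf, read $v_i$ exactly. No required index is missed, and at most $3\|v\|^2/\beta^2$ nodes are expanded on each level. By (1.6.2), the whole run reads $\tilde O(n\Lambda)$ entries of the vectors $z^t$ and $Sz^t$.

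*Reading an entry.* Consider the following square system in the unknowns $\xi_0,\xi_1,x,s,y,z,\gamma,p$:

$$\xi_0=1,\qquad\xi_1=\lambda,\qquad K(x,s,y)=\xi_0(g,0,\bar b)+\xi_1(0,f,0),$$
$$z_i=x_i/a_i-\xi_0\quad(i=1,\dots,n),\qquad\gamma=f^Tx,\qquad p=Sz.$$

Its matrix $\hat K$ has order $O(n\ell)$. It is block triangular, and its diagonal blocks are $K$ and identity matrices. Only the first two equations have a nonzero right side, so each unknown is obtained from two entries of $\hat K^{-1}$. The numbers $f^Tx(0)$, $f^T\Pi f$ and $\Pi_{ii}$ are, up to sign, single entries of $\hat K^{-1}$.

A move changes only $\lambda$. A pivot changes the three entries of $\hat K$ that contain $w_i$, $g_i$ and $1/a_i$. All changes of objective together alter $O(n)$ entries. Only $w_i$ affects the determinant, so $\hat K$ is nonsingular after each single change.

Maintain $\hat K$ by Lemma 1.3. To read values at the left ends of dyadic intervals, keep $\ell$ further copies, each with its own $\lambda$. Copy $j$ is brought up to date only at multiples of $2^j$, after the searches at that time. In all, there are $\tilde O(n\Lambda)$ changes and queries, each costing $\tilde O(n^{1.407})$ operations. The simulation is aborted if it exceeds this bound or meets an undefined operation. □

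**Remark.** Recent preprints give $\omega\le9/4$ and $\omega(1,1,1/2)=2$; see [19] and Fact 2.1 of [24]. Granting these bounds, the exponent in (b) becomes $5/2+o(1)$. The exponent in (c) becomes $75/32+o(1)<2.344$, against $3.25$ for repeated solves.

Indeed, convexity gives $\omega(1,1,\alpha)\le2+(\alpha-1/2)/2$ on $[1/2,1]$, and splitting into blocks gives $\omega(1,\mu,\nu)\le1-\mu+\mu\,\omega(1,1,\nu/\mu)$. With $\mu=13/16$ and $\nu=17/32$, each term of (1.6.1) is at most $43/32$.

# Part 2. The General Form

## 2.1 Problem

In (LP), let $A$ be an integer matrix of rank $m$. We are given an integer $H\ge\max\{n,2\}$ that bounds the absolute values of all subdeterminants of $A$. We assume that **one** of $b$ and $c$ is integral with entries at most $H$ in absolute value. The other is an arbitrary real vector. No starting point is given. Put $L=\log_2H$, and let $\tilde O$ now hide powers of $\log(nL)$.

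## 2.2 Reduction to the Canonical Form

To obtain a dual solution as well, we remove degeneracy by an isolation argument in the manner of [17]. Suppose that $b$ is the integral vector. Draw $\xi$ uniformly from $\{1,\dots,4n\}^n$, and let (LP′) be (LP) with the right side

$$b'=5H^4b+A\xi.$$

**Lemma 2.1** Suppose that (LP) has an optimal solution. Then (LP′) has a lexicographic minimizer $x'$ for the list $c,e_1,\dots,e_n$. With probability at least $3/4$, the support of $x'$ is a primal and dual feasible basis of (LP).

*Proof.* (LP′) is feasible and has the same dual constraints as (LP). So $x'$ exists and is a vertex. Fix $\rho>0$ so small that, for each of the finitely many $\xi$, the point $x'$ is the unique optimum for the cost $c'=c+(\rho,\rho^2,\dots,\rho^n)^T$.

Call $i$ *critical* if $x_i'=0$ and $i$ belongs to a basis of (LP′) that is primal and dual feasible for $c'$. If $i$ is critical and we increase $\xi_i$ by $h>0$, that basis stays optimal and its basic solution becomes $x'+he_i$. Then $i$ is no longer critical.

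So, with the other coordinates of $\xi$ fixed, at most one value of $\xi_i$ makes $i$ critical. With probability at least $3/4$, no index is critical. In that case the support of $x'$ is a basis $B$. By complementary slackness, $B$ is dual feasible for $c$.

By Cramer's rule, a negative entry of $B^{-1}b$ would be at most $-1/H$, whereas $\|B^{-1}A\xi\|_\infty\le4H^3$. The same entry of $B^{-1}b'$ would then be negative. Hence $B^{-1}b\ge0$. □

**Theorem 2.1** Under the assumptions of Section 2.1, there is a randomized algorithm that uses $\tilde O(n^{2.407}L)$ operations and never returns a wrong solution. If (LP) has an optimum, it returns exact optimal primal and dual solutions with probability at least $1-1/n$.

*Proof.* First let $b$ be integral. Then $\|b'\|_\infty\le9H^5$, so every vertex of (LP′) has coordinate sum at most $R=9H^8$. Put $p=(n+2)b'-RAe$. In the nonnegative variables $(x,u,t)\in\mathbb R^{n+2}$, consider

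$$RAx-b'(e^Tx+u+t)+pt=0,\qquad e^Tx+u+t=1.\tag{2.2.1}$$

The center of the simplex is feasible, and the homogeneous part has rank $m$. So Conditions 1 and 2 hold.

With $v=Rx$, the system becomes
$$Av+pt=b',\qquad e^Tv+Ru+Rt=R.$$
Its matrix is $A$ bordered by one row and two columns of integers of size $H^{O(1)}$. Expanding along these lines shows that its subdeterminants are $H^{O(1)}$. The right side is integral. Hence Condition 3 holds with $\delta=H^{-C}$ for an absolute constant $C$, and $\Lambda=O(L)$.

Apply Theorem 1.2(c) to (2.2.1), with the list of objectives $t$, $c^Tx$, and then the coordinates in order. If (LP) has an optimum, the lexicographic minimizer has $t=0$ and $Rx=x'$.

Test whether the support of the computed $x$ is a primal and dual feasible basis of (LP). This takes $n^{\omega+o(1)}$ operations. If the test succeeds, return the two basic solutions. When (LP) has an optimum, Lemma 2.1 shows that a trial succeeds with probability at least $1/2$. So $\lceil\log_2n\rceil$ trials suffice.

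If instead $c$ is integral, apply the above to the dual problem

$$\min\ -b^Ty^++b^Ty^-,\ \text{ subject to } A^Ty^+-A^Ty^-+s=c,\quad y^+,y^-,s\ge0.$$

It has at most $3n$ variables, and $3H$ serves as its parameter. If $v$ is its optimal multiplier vector, then $x=-v$ is optimal for (LP). □

**Corollary 2.1** Let $A$ be totally unimodular of rank $m$. Each of the following can be found, if it exists, with probability at least $1-1/n$ in $\tilde O(n^{2.407})$ operations:

(a) a solution of $Ax=b$, $x\ge0$, for any real $b$;

(b) an optimal solution of (LP), for any real $c$ and any polynomially bounded integral $b$.

*Proof.* Apply Theorem 2.1 with $H=n^{O(1)}$, taking $c=0$ in (a). □
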